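# Learning Reversible Hidden Markov Models in Polynomial Time, with Application to Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of learning a stationary hidden Markov model with $k$ states and $d$ output symbols from independent output strings of length $n$, when the hidden chain is reversible. The sparse Hausdorff moment problem, or $k$-coin problem, is the case in which $d=2$ and the hidden state never moves. For general hidden Markov models, learning is at least as hard as learning parity with noise.

We give an algorithm that learns every reversible model to total variation distance $\varepsilon$ with $\mathrm{poly}(k,d,n,1/\varepsilon)$ samples and arithmetic operations. It makes no queries, and it needs no assumption on rank, separation, mixing time or minimum weight.

We also identify the parameters, provided the states have separated emission distributions and are observable from $m$ consecutive symbols. The cost is polynomial in $m$, the model size and the conditioning parameters, whereas spectral methods tabulate $d^{\Omega(m)}$ moments.

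## 1 Introduction

**Motivation.** In the $k$-coin problem a hidden variable selects one of $k$ biased coins, and we watch that coin being tossed several times. Gordon, Mazaheri, Rabani and Schulman [GMRS20] showed that Prony's method identifies such a source from snapshots of $2k$ tosses, with sample size $w_{\min}^{-2}\zeta^{-O(k)}$. Here $\zeta$ is the separation of the biases and $w_{\min}$ is the smallest weight. They present the problem as a first step toward models with several hidden variables, and they stress the dependence on $k$.

The basic model with several hidden variables is the hidden Markov model (HMM), in which the coin may be exchanged between tosses. Two difficulties appear. The tosses are no longer exchangeable, so the Hankel matrix has exponentially many rows. Also, a small HMM can compute a noisy parity of its own output, so no efficient learner for all HMMs is expected [KMRRSS94, MR06].

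We show that both difficulties can be overcome when the hidden chain is reversible and stationary. This class includes:

1. $k$-coin models and pure topic models;
2. mixtures of stationary reversible Markov chains;
3. random walks on weighted undirected graphs, seen through any noisy labelling of the vertices;
4. the HMMs used for physical systems in thermal equilibrium, for example in molecular kinetics [NWPP13].

**The method.** Cut an output string at its midpoint and read the second half backwards. By reversibility, the two halves are independent and identically distributed given the middle state. Their joint law is therefore a positive semidefinite matrix of rank at most $k$, like the Hankel matrix of a $k$-coin model. It is too large to write down, but we can sample from it. Every bounded function of a half-string, which we call a *test*, has a vector in $\mathbb R^k$, and we can estimate inner products between these vectors.

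The algorithm keeps a list of tests and estimates how their vectors change when one symbol is appended. Multiplying these estimates along a string could amplify errors exponentially. Instead, for each string we fit the whole trajectory of states by one least squares problem.

If the residual is small on average, the fit predicts the source accurately. If it is large, the normalized residuals form a dual certificate. This certificate is itself a family of tests, and one of them lies outside the ellipsoid generated by the current list. We add these tests and repeat.

**Prior work on learning HMMs.** Polynomial-time algorithms are known when the transition and emission matrices are well conditioned, which forces $d\ge k$ [MR06, HKZ12, AHK12]. For smaller alphabets one can group $m$ symbols into one, at a cost of $d^{\Theta(m)}$. This is polynomial for generic or suitably structured models in which logarithmic $m$ suffices [HGKD16, SKLV17]. In the worst case $m$ is much larger: $k$ coins already require $m\ge k-1$.

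For arbitrary HMMs, short-window prediction attains average per-symbol KL error $\varepsilon$ at cost $d^{O(\log k/\varepsilon)}$ [SKLV18]. This does not control the total variation distance on long strings. Liu and Moitra [LM25], following Kakade, Krishnamurthy, Mahajan and Zhang [KKMZ23], learn every HMM in polynomial time. Their algorithm needs *conditional queries*, which sample the continuation of a prefix chosen by the learner. To our knowledge, no polynomial-time algorithm was known for reversible HMMs from ordinary samples.

**Our result.** Every reversible HMM can be learned from ordinary samples with **sample complexity and runtime $\mathrm{poly}(k,d,n,1/\varepsilon)$** (Theorem 10). The hypothesis is an efficient sampler together with an evaluator. It is not itself an HMM. The degree of the polynomial is large, and we have not tried to reduce it.

If the parameters are well determined by windows of length $m$, we also recover them, in time **polynomial in $m$** (Theorem 11). For $k$ coins this uses snapshots of length $2k$ and has the same $\zeta^{-O(k)}$ dependence as [GMRS20]. Neither reversibility nor stationarity can be dropped unless all HMMs are learnable (Proposition 14).

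**Related work.** Identification of $k$-coin and topic models is studied in [RSS14, LRSS15, GMRS20]. With $O(k)$ tosses it needs exponentially many samples [RSS14], so Theorem 11 must involve a conditioning parameter. For mixtures of product distributions see [FOS08, CM19, GJMRS24].

Kruskal's theorem gives identifiability of HMMs [AMR09], also in robust form [BCV14]. Sivan [Siv26] recently made it algorithmic, but the tensor of a length-$m$ window has exponential size. Statistical rates for recovering HMMs are studied in [PLRH26]. For Gaussian mixtures, [LL22, DK25] compress exponentially large positive semidefinite moment matrices one factor at a time, and [TH26] gives polynomial-time density estimation without separation.

Several of our ingredients are borrowed.

- The positivity of our Hankel matrix is the reflection positivity of statistical mechanics [FILS78].
- Growing a list of tests from failures of the hypothesis goes back to [Ang87, BBBKV00].
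- Fitting a whole trajectory by least squares is the idea of Kalman filtering and smoothing [Kal60].
- Our bound on the number of rounds is the usual elliptical potential argument [APS11]. Golowich, Liu and Shetty [GLS25] combine such a potential with a convex program along the string, in a model with logit queries.

The new step is to turn the dual of the trajectory fit into bounded tests that can be measured on passive samples (Lemmas 17 and 18).

## 2 Hidden Markov Models and other Definitions

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. For a string $x$, we write $x_{\le s}$ for its prefix of length $s$ and $x^{\mathrm{rev}}$ for its reversal. For a distribution $P$ on strings, $P(x)$ is the probability of the prefix $x$.

Runtime counts arithmetic operations on reals. We treat the eigendecomposition of a symmetric matrix as a primitive of polynomial cost.

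**Definition 1 (Reversible model).** A *reversible model* $\mathcal M=(w,T,O)$ consists of a positive probability vector $w\in\mathbb R^k$, a stochastic matrix $T$ with $w_iT_{ij}=w_jT_{ji}$, and distributions $O_1,\dots,O_k$ on $[d]$. The hidden chain $H_1,H_2,\dots$ starts from $w$ and moves according to $T$. Given the chain, the outputs $X_t\sim O_{H_t}$ are independent. The chain may be reducible or periodic.

**Definition 2 (Snapshots).** An *$n$-snapshot* is a sample of $(X_1,\dots,X_n)$. Its law is denoted $P_n$.

**Definition 3 (Separation and observability).** The model is *$\zeta$-separated* if $\|O_i-O_j\|_1\ge\zeta$ for all $i\ne j$. Let $F_j$ be the law of $(X_2,\dots,X_{m+1})$ given $H_1=j$. The model is *$(m,\sigma)$-observable* if $\|\sum_jb_jF_j\|_1\ge\sigma\|b\|_1$ for all $b\in\mathbb R^k$.

Definition 3 is used only for identification. The learning algorithm relies on the following structure.

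**Definition 4 (Hankel system).** Let $P$ be a distribution on $[d]^m$, let $a(\emptyset)\in\mathbb R^k$ be a unit vector, and let $A_{s,y}$ be real $k\times k$ matrices for $s\in[m]$, $y\in[d]$. For $x\in[d]^t$ and $0\le s\le t$, put
$$A_{s:t}(x)=A_{t,x_t}\cdots A_{s+1,x_{s+1}},\qquad a(x)=A_{0:t}(x)\,a(\emptyset).$$
The empty product is $I$. These data form an *$(m,k,d,K)$-Hankel system*, where $K\ge1$, if the following hold.

- **(H1)** For each $s\le m$, the matrix $\mathcal H_s(x,x')=\langle a(x),a(x')\rangle$ is a probability distribution on $[d]^s\times[d]^s$, with marginal $\sum_{x'}\mathcal H_s(x,x')=P(x)$.
- **(H2)** For all $0\le s\le t\le m$, we have $\sum_{x_{s+1},\dots,x_t}\|A_{s:t}(x)\|\le K$.

An algorithm knows $m,k,d,K$ and may draw samples from each $\mathcal H_s$.

**Definition 5 (Tests).** A *test of level $s$* is a randomized program $\phi:[d]^s\to[-1,1]$. Its *vector* is
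$$v(\phi)=\sum_{x\in[d]^s}\mathbb E[\phi(x)]\,a(x).$$
We write $u_s$ for the vector of the constant test $1$ of level $s$. If $\phi$ has level $s-1$ and $y\in[d]$, its *extension* is the level-$s$ test $\phi^y(x)=\phi(x_{\le s-1})\,\mathbf 1[x_s=y]$.

## 3 Properties of Hankel Matrices

For a reversible model, set
$$u=(\sqrt{w_j})_j,\qquad S=\operatorname{diag}(u)\,T\operatorname{diag}(u)^{-1},\qquad D_y=\operatorname{diag}(O_1(y),\dots,O_k(y)).$$
The matrix $S$ is symmetric and entrywise nonnegative, with $Su=u$ and $\|S\|=1$. Also $\sum_yD_y=I$. For a nonempty string $y\in[d]^\ell$, let $M_y=D_{y_\ell}SD_{y_{\ell-1}}\cdots SD_{y_1}$. Then $\|M_y\|\le1$.

**Lemma 6.** *Take $a(\emptyset)=u$ and $A_{s,y}=SD_y$. For $x,x'\in[d]^s$ and $y\in[d]^\ell$ with $\ell\ge1$,*
$$P_{2s+\ell}(x\,y\,x'^{\,\mathrm{rev}})=\langle a(x'),M_y\,a(x)\rangle. \tag{1}$$
*These data form an $(m,k,d,k)$-Hankel system for $P_m$. A sample of $\mathcal H_s$ can be read off a $(2s+1)$-snapshot.*

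*Proof.* For $z\in[d]^n$,
$$P_n(z)=w^{\mathsf T}D_{z_1}TD_{z_2}\cdots TD_{z_n}\mathbf 1=u^{\mathsf T}D_{z_1}SD_{z_2}\cdots SD_{z_n}u.$$
All the factors are symmetric, so transposing gives $P_n(z)=u^{\mathsf T}M_zu$. Since $a(x')^{\mathsf T}=u^{\mathsf T}D_{x'_1}S\cdots D_{x'_s}S$, this is (1).

Sum (1) over $y\in[d]$. This shows that $\mathcal H_s$ is the joint law of $(X_1,\dots,X_s)$ and $(X_{2s+1},\dots,X_{s+2})$, which gives (H1).

The norm of a nonnegative matrix is at most the sum of its entries. Hence the sum in (H2) is at most $\mathbf 1^{\mathsf T}S^{t-s}\mathbf 1\le k$. ∎

**Lemma 7.** *In any Hankel system:*

1. *$\langle v(\phi),v(\phi')\rangle=\mathbb E[\phi(X)\phi'(X')]$, where $(X,X')\sim\mathcal H_s$ and the two tests use independent coins. In particular, $\|v(\phi)\|\le1$.*
2. *$v(\phi^y)=A_{s,y}\,v(\phi)$ for $\phi$ of level $s-1$.*
3. *$\|u_s\|=1$, and $P(x)=\langle u_s,a(x)\rangle$ for $x\in[d]^s$.*

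*Proof.* Parts 1 and 3 follow by expanding the inner products and using (H1). Part 2 follows from $a(xy)=A_{s,y}a(x)$. ∎

## 4 The Empirical Moments

By Lemma 7, we can estimate the Gram matrix of any list of tests. This determines their vectors up to a common rotation.

**Lemma 8.** *Let $\phi_1,\dots,\phi_L$ be tests of level $s$, and let $Z\in\mathbb R^{k\times L}$ have columns $v(\phi_i)$. From $O(kL^2\eta^{-4}\log(2L/\delta))$ samples of $\mathcal H_s$ we can compute $\hat Z\in\mathbb R^{k\times L}$ such that, with probability at least $1-\delta$, some orthogonal matrix $U$ satisfies $\|U\hat Z-Z\|\le\eta$. The runtime is polynomial in the sample size and the cost of the tests.*

*Proof in Appendix A.*

## 5 Learning the Source

We first give an algorithm for Hankel systems, and then apply it to reversible models. The auxiliary lemmas are in Section 7.

Given $\varepsilon\in(0,1)$, set
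$$\nu=\frac{\varepsilon}{4m},\qquad \beta=\frac{\varepsilon^3}{64m^4K^2},\qquad \lambda=\Big(\frac{\beta}{5mk^2K}\Big)^2,\qquad \Gamma=\frac{2d}{\nu\lambda}.$$
Let $N$ be the least positive integer with $2^N>\big((2+2Nkd)/\lambda^2\big)^{mk}$, so that $N=O(mk\log(mkd/\lambda))$. Finally, set
$$r=1+2Nkd,\qquad \eta=\frac{\lambda\nu}{3d\sqrt r}.$$

The algorithm keeps a list $\Phi_s$ of at most $r$ tests for each level $s=0,\dots,m$. Each list begins with the constant test, and $\Phi_0$ contains nothing else. Let $V_s$ be the matrix whose columns are the vectors of the tests in $\Phi_s$, and let
$$B_{s,y}=A_{s,y}V_{s-1}.$$
The columns of $B_{s,y}$ are vectors of extensions, which are tests of level $s$. One application of Lemma 8 therefore gives estimates $\hat V_s,\hat B_{s,1},\dots,\hat B_{s,d}$ in a common frame. Let $\hat u_s$ be the first column of $\hat V_s$.

**The hypothesis.** These estimates define a distribution $Q$ on $[d]^m$, one symbol at a time. Let $x\in[d]^t$, and suppose that $q_s=Q(x_s\mid x_{\le s-1})$ is already defined for $s\le t$. Put $c_0=1\in\mathbb R$ and solve
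$$R(x)^2=\min_{c_1,\dots,c_t}\ \sum_{s=1}^t\big(\|\Delta_s\|^2+\lambda^2\|c_s\|^2\big),\qquad \Delta_s=\hat V_sc_s-\frac{\hat B_{s,x_s}c_{s-1}}{q_s}. \tag{2}$$
Here $c_s\in\mathbb R^{|\Phi_s|}$ and $R(x)\ge0$. The minimizer is unique. Let $c(x)$ be its last block $c_t$, with $c(\emptyset)=1$ and $R(\emptyset)=0$.

If $t<m$, put
$$p_y(x)=\langle\hat u_{t+1},\hat B_{t+1,y}\,c(x)\rangle.$$
Let $\bar p(x)$ be the positive part of the vector $p(x)$, scaled to a probability vector. If the positive part is zero, take $\bar p(x)$ uniform. Define
$$Q(y\mid x)=(1-\nu)\,\bar p_y(x)+\nu/d. \tag{3}$$
Thus $q_s\ge\nu/d$. Taking $c_1=\dots=c_t=0$ in (2) shows that for every $x$,
$$R(x)\le 2d/\nu,\qquad \|c(x)\|\le\Gamma. \tag{4}$$
We write $\bar R=\mathbb E_{X\sim Q}R(X)$, where $X$ has the full length $m$.

**The new tests.** For $s\in[m]$, define a randomized program $\psi_s:[d]^s\to\mathbb R^k$ as follows. On input $x$, extend $x$ to a string $X\in[d]^m$ by sampling from $Q$. Solve (2) for the whole of $X$, and output $\Delta_s/R(X)$. If $R(X)=0$, all $c_s$ and $\Delta_s$ with $s\ge1$ vanish, and we read their quotients by $R(X)$ as zero.

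The output has norm at most $1$. The *new tests of level $s$* are:

- the $k$ coordinates of $x\mapsto\psi_s(x)$;
- if $s<m$, the $k$ coordinates of $x\mapsto\psi_{s+1}(xy)$, for each $y\in[d]$.

These programs store the current estimated matrices and never call earlier tests. Their cost therefore stays polynomial throughout.

> **Algorithm 1** (LearnHankelSystem)
>
> 1. Initialize each $\Phi_s$ with the constant test.
> 2. Repeat at most $N$ times:
>    - (a) With fresh samples, compute all $\hat V_s,\hat B_{s,y}$ to accuracy $\eta$ by Lemma 8.
>    - (b) Define $Q$ and $c$ by (2) and (3). Estimate $\bar R$ to within $\lambda$ by simulating $Q$.
>    - (c) If the estimate is at most $\beta$, output $Q$, $c$ and $\Phi_m$, and stop.
>    - (d) For each $s\in[m]$, append the new tests of level $s$ to $\Phi_s$.

**Theorem 9.** *For any $(m,k,d,K)$-Hankel system, Algorithm 1 uses $\mathrm{poly}(m,k,d,K,1/\varepsilon,\log(1/\delta))$ samples and operations. With probability at least $1-\delta$ it produces an output with the following properties.*

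1. *$d_{\mathrm{TV}}(P,Q)\le\varepsilon$.*
2. *For $X\sim Q$, the inequality $\|V_mc(X)-a(X)/Q(X)\|\le\varepsilon$ holds with probability at least $1-\varepsilon$.*

*The function $c$ and the conditional probabilities of $Q$ can be computed in polynomial time.*

*Proof.*

1. All parameters are polynomially bounded above and below. By Lemma 8, (4) and Hoeffding's inequality, polynomially many samples make every estimate in steps (a) and (b) accurate with probability $1-\delta$. This uses the fact that each round's tests are fixed before its samples are drawn. Assume all the estimates are accurate.

2. Let $\Sigma_s=V_sV_s^{\mathsf T}+\lambda^2I$. Call a round *productive* if, for some $s$, a new test of level $s$ has a vector $v$ with $v^{\mathsf T}\Sigma_s^{-1}v>1$.

3. By Lemma 18, a round that is not productive has $\bar R+\lambda\le\beta$. The algorithm stops in such a round.

4. By Lemma 19, the algorithm cannot complete $N$ productive rounds. So it stops and produces an output.

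5. When it stops, $\bar R+\lambda\le\beta+2\lambda\le2\beta$. Lemma 16 then gives both properties. ∎

Applied directly, Theorem 9 learns $P_m$ from $(2m+1)$-snapshots. The next theorem joins two halves and so learns the whole snapshot.

**Theorem 10 (Learning).** *There is an algorithm that, given independent $n$-snapshots of any reversible model with at most $k$ states and $d$ symbols, uses $\mathrm{poly}(k,d,n,1/\varepsilon,\log(1/\delta))$ samples and operations. With probability at least $1-\delta$, it outputs a distribution $\hat P$ with*
$$d_{\mathrm{TV}}(P_n,\hat P)\le\varepsilon.$$
*We can sample from $\hat P$ in expected polynomial time, and compute each of its probabilities to within a factor $1\pm\varepsilon$ in polynomial time.*

*Proof.* For $n\le2$, use the empirical distribution. Otherwise write $n=2m+\ell$ with $\ell\in\{1,2\}$, and set
$$C=8k/\varepsilon,\qquad \varepsilon_0=\varepsilon/(12d^2C^2).$$
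Run Algorithm 1 with accuracy $\varepsilon_0$ on the system of Lemma 6, padded with zeros if there are fewer than $k$ states.

Write $V=V_m$ and $\tilde a(x)=a(x)/Q(x)$. By (H2), $\mathbb E_Q\|\tilde a\|\le k$. Call $x\in[d]^m$ *accurate* if $\|Vc(x)-\tilde a(x)\|\le\varepsilon_0$.

For $y\in[d]^\ell$, let $G_y=V^{\mathsf T}M_yV$. Write a snapshot as $X\,Y\,X'^{\,\mathrm{rev}}$. By (1), the entries of $G_y$ are the expectations
$$\mathbb E\big[\phi'(X')\,\mathbf 1[Y=y]\,\phi(X)\big],\qquad \phi,\phi'\in\Phi_m.$$
From fresh samples, obtain estimates with $\|\hat G_y-G_y\|\le\varepsilon_0/\Gamma^2$.

Again by (1),
$$P_n(x\,y\,x'^{\,\mathrm{rev}})=Q(x)Q(x')\,g,\qquad g=\langle\tilde a(x'),M_y\tilde a(x)\rangle\ge0.$$
Let $\hat g$ be $c(x')^{\mathsf T}\hat G_yc(x)$, clipped to $[0,C^2]$. Put $\tilde P(x\,y\,x'^{\,\mathrm{rev}})=Q(x)Q(x')\,\hat g$. We bound three contributions to $\|\tilde P-P_n\|_1$.

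1. If $x$ and $x'$ are accurate, then by (4),
$$|\hat g-\min(g,C^2)|\le\varepsilon_0\big(2+\|\tilde a(x)\|+\|\tilde a(x')\|\big).$$
These pairs contribute at most $4kd^2\varepsilon_0$.

2. The remaining pairs have $Q\otimes Q$-measure at most $2\varepsilon_0$, and on them $|\hat g-\min(g,C^2)|\le C^2$. They contribute at most $2d^2C^2\varepsilon_0$.

3. Replacing $g$ by $\min(g,C^2)$ costs at most $P_n[g>C^2]$. On this event, one of $\|\tilde a(X)\|$ and $\|\tilde a(X')\|$ exceeds $C$. Both $X$ and $X'$ have law $P_m$, which is within $\varepsilon_0$ of $Q$. By Markov's inequality the cost is at most $2(k/C+\varepsilon_0)$.

The total is at most $3d^2C^2\varepsilon_0+2k/C=\varepsilon/2$. Hence $\tilde P$ has mass $1\pm\varepsilon/2$, and its normalization $\hat P$ satisfies $\|\hat P-P_n\|_1\le\varepsilon$. The function $\tilde P$ is the evaluator.

To sample from $\hat P$, draw $x,x'$ from $Q$ and $y$ uniformly. Accept with probability $\hat g/C^2$, and otherwise repeat. Each trial succeeds with probability at least $1/(2d^2C^2)$. ∎

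The same tests recover the parameters when these are well determined.

**Theorem 11 (Identification).** *Let $\mathcal M$ be a reversible model with $k$ states that is $\zeta$-separated and $(m,\sigma)$-observable, with all $w_j\ge w_{\min}$. Given these bounds and independent $(2m+2)$-snapshots, we can estimate every entry of $w$, $T$ and $O$ to within $\varepsilon$, up to a relabelling of the states, with probability at least $1-\delta$. The number of samples and operations is*
$$\mathrm{poly}\big(k,\ d,\ m,\ 1/\sigma,\ 1/\zeta,\ 1/w_{\min},\ 1/\varepsilon,\ \log(1/\delta)\big).$$

*Proof.* Run Algorithm 1 with accuracy $\varepsilon_0=\sigma w_{\min}/6$. Define $V$ and accurate strings as in the previous proof.

**1. The matrix $V$ is well conditioned.** We have
$$a(x)=\operatorname{diag}(u)\,TD_{x_m}\cdots TD_{x_1}\mathbf 1,$$
so $a(x)_j=\sqrt{w_j}\,F_j(x^{\mathrm{rev}})$. By observability, every unit vector $z$ satisfies
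$$\sum_x|\langle z,a(x)\rangle|\ge\sigma\sqrt{w_{\min}}.$$
An accurate $x$ contributes at most $Q(x)(\Gamma\|V^{\mathsf T}z\|+\varepsilon_0)$ to this sum.

The other strings have $P_m$-measure at most $2\varepsilon_0$. Since $a(x)\ge0$ and $\langle u,a(x)\rangle=P_m(x)$, each satisfies $\|a(x)\|\le P_m(x)/\sqrt{w_{\min}}$. Therefore
$$\sigma\sqrt{w_{\min}}\le\Gamma\|V^{\mathsf T}z\|+3\varepsilon_0/\sqrt{w_{\min}}.$$
So the $k$th singular value of $V$ is at least $\kappa:=\sigma\sqrt{w_{\min}}/(2\Gamma)$.

**2. The operators can be estimated.** Let $\xi\le\kappa/2$ be a parameter. Lemma 8 gives $\hat V$ with $\|U\hat V-V\|\le\xi$ for some orthogonal $U$. The first column of $V$ is $S^mu=u$. Hence the first column $\hat u$ of $\hat V$ is within $\xi$ of $U^{\mathsf T}u$.

Let $E$ be any of $D_1,\dots,D_d,S$. Note that $D_y=M_y$ and $S=\sum_{y\in[d]^2}M_y$. By (1), we can therefore compute a symmetric matrix $\hat G_E$ within $\xi$ of $V^{\mathsf T}EV$. Since $\|V\|\le\sqrt r$, it is within $4\xi\sqrt r$ of $\hat V^{\mathsf T}U^{\mathsf T}EU\hat V$.

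The pseudoinverse of $\hat V$ satisfies $\hat V\hat V^+=I$ and $\|\hat V^+\|\le2/\kappa$. Thus $\hat E=(\hat V^+)^{\mathsf T}\hat G_E\hat V^+$ satisfies
$$\|\hat E-U^{\mathsf T}EU\|\le\xi_1:=16\xi\sqrt r/\kappa^2.$$

**3. The states are eigenvectors.** Draw $h$ uniformly from $[-1,1]^d$. The diagonal matrix $\sum_yh_yD_y$ has entries $\langle h,O_j\rangle$. For $i\ne j$, some coordinate of $O_i-O_j$ has magnitude at least $\zeta/d$. So $\langle h,O_i-O_j\rangle$ has density at most $d/(2\zeta)$. With probability at least $1/2$, all gaps between the entries are at least $\iota:=\zeta/(dk^2)$.

Among $O(\log(1/\delta))$ draws, keep the one for which $\sum_yh_y\hat D_y$ has the largest minimum eigenvalue gap. If $d\xi_1\le\iota/8$, Weyl's inequality shows that its true gaps are at least $\iota/2$. By Theorem 21, its unit eigenvectors $z_j$, suitably labelled, are within $\xi_2:=6d\xi_1/\iota$ of $\pm U^{\mathsf T}e_j$.

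Choose their signs so that $\langle z_j,\hat u\rangle>0$. If $\xi_2+\xi\le\sqrt{w_{\min}}/2$, this selects $+U^{\mathsf T}e_j$ for every $j$.

**4. Output.** The numbers $\langle z_j,\hat u\rangle$, $z_j^{\mathsf T}\hat D_yz_j$ and $z_i^{\mathsf T}\hat Sz_j$ are within $O(\xi_2)$ of $u_j$, $O_j(y)$ and $S_{ij}$, respectively. We have $w_j=u_j^2$ and $T_{ij}=S_{ij}u_j/u_i$, so every parameter is obtained to within $O(\xi_2/w_{\min})$. An inverse polynomial $\xi$ meets all the requirements. ∎

## 6 Implications for Topic Models and Other Sources

**Corollary 12.** *The following distributions on $[d]^n$ can be learned in the sense of Theorem 10, with no conditions on their weights or on the separation of their components:*

1. *pure topic models with $k$ topics;*
2. *topic models in which the topic drifts from word to word according to a stationary reversible chain on $k$ topics;*
3. *mixtures of $k$ stationary reversible Markov chains on $[d]$.*

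*Proof.* The second case is Definition 1, and the first is the special case $T=I$. In the third case, take the hidden state to be the pair consisting of the component and the current symbol. Discard pairs of weight zero. ∎

For $k$ coins with $\zeta$-separated biases $\alpha_j$, consider the function $\prod_{i\ne j}(X_i-\alpha_i)$ of $k-1$ tosses. It is bounded by $1$. Its mean is zero on every coin except coin $j$, where the mean has magnitude at least $\zeta^{k-1}$. So the model is $(k-1,\zeta^{k-1}/k)$-observable. Theorem 11 then identifies it from $2k$-snapshots at cost $\zeta^{-O(k)}\mathrm{poly}(1/w_{\min},1/\varepsilon)$, for $\zeta\le1/2$. The dedicated algorithm of [GMRS20] is much faster in this special case.

Theorem 9 also handles exponentially large alphabets when the emissions are product distributions.

**Corollary 13.** *Suppose each state of a reversible model emits a vector in $[d]^p$ with independent coordinates. Suppose also that every eigenvalue of $T$ has modulus at least a known $\mu>0$. From $(2m+1)$-snapshots we can learn $P_m$ to total variation distance $\varepsilon$ with $\mathrm{poly}(k,d,p,m,1/\mu,1/\varepsilon,\log(1/\delta))$ samples and operations.*

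*Proof.* Read the output as a string of $mp$ symbols. Let $D_{l,y}$ be the diagonal matrix of the probabilities, under each state, that coordinate $l$ equals $y$. Start from $u$. Use the matrix $SD_{1,y}$ for the first coordinate of an observation, and $SD_{l,y}S^{-1}$ for coordinate $l>1$.

For a prefix $x$ that ends within observation $t$, this gives
$$a(x)=SD^{(t)}\cdots SD^{(1)}u,$$
where $D^{(i)}$ is the product of the diagonal matrices read from observation $i$. As in Lemma 6, $\langle a(x),a(x')\rangle$ is the probability that observations $1,\dots,t$ agree with $x$ and observations $2t+1,\dots,t+2$ agree with $x'$. This gives (H1).

A product of consecutive matrices is a nonnegative matrix, possibly multiplied on the right by $S^{-1}$. Summed over the symbols, the nonnegative factors give a power of $S$. So (H2) holds with $K=k/\mu$, and Theorem 9 applies. ∎

The excluded case $T=\mathbf 1w^{\mathsf T}$ is the general problem of learning a mixture of product distributions. That problem contains the learning of decision trees [FOS08], and we do not solve it.

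**A single trajectory.** Suppose that all but one of the eigenvalues of $T$ have modulus at most $1-\gamma$. The $\chi^2$-divergence of $(H_1,H_{1+t})$ from $w\otimes w$ is $\|S^t\|_F^2-1\le k(1-\gamma)^{2t}$. By the Markov property, $L$ windows separated by $t$ steps are within total variation distance $L\sqrt k(1-\gamma)^t$ of independent snapshots. All our results therefore hold for one long trajectory, with an additional polynomial dependence on $1/\gamma$.

Finally, reversibility alone and stationarity alone each leave the problem as hard as learning arbitrary HMMs.

**Proposition 14.** *Let $P$ be the law of the first $n\ge2$ outputs of an arbitrary $k$-state HMM.*

1. *For every $\gamma>0$, some HMM with at most $kn$ states, a reversible transition matrix and a nonstationary start has its first $n$ outputs within total variation distance $n\gamma$ of $P$.*
2. *Some stationary HMM with at most $kn$ states and $dn$ symbols can be simulated from samples of $P$, and its $n$-snapshot yields a sample of $P$ conditionally on a visible event of probability $1/n$.*

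*Proof in Appendix A.*

## 7 Analysis

In Sections 7.1 and 7.2 we fix a round in which step (a) succeeded. Let $U_s$ be the rotation given by Lemma 8 at level $s$, and put $U_0=I$. Replacing $A_{s,y}$ by $U_s^{\mathsf T}A_{s,y}U_{s-1}$ preserves (H1), (H2) and all the quantities we are bounding. We may therefore assume that
$$\|\hat V_s-V_s\|\le\eta,\qquad \|\hat B_{s,y}-B_{s,y}\|\le\eta. \tag{5}$$
By the choice of $\eta$, we have $\eta/q_s\le\lambda/3$ and $(d+1)\eta\le\lambda$. We write $\tilde a(x)=a(x)/Q(x)$.

### 7.1 A small residual implies an accurate hypothesis

For a full string $X\in[d]^m$, define
$$\Lambda(X)=\sum_{1\le s\le t\le m}\frac{\|A_{s:t}(X)\|}{q_{s+1}\cdots q_t},\qquad \Xi(X)=2\,(R(X)+\lambda)\,\Lambda(X).$$
The terms with $s=t$ show that $\Lambda\ge1$.

**Lemma 15.** *Every prefix $x=X_{\le t}$ satisfies $\|V_tc(x)-\tilde a(x)\|\le\Xi(X)$. Moreover,*
$$\mathbb E_Q\sqrt\Xi\le m\sqrt{2K(\bar R+\lambda)}.$$

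*Proof.* Truncating the minimizer for $X$ gives a feasible point for $x$, so $R(x)\le R(X)$. Let $c_1,\dots,c_t$ be the minimizer for $x$. Its residuals in the true system are
$$\Delta_s^\circ=V_sc_s-A_{s,x_s}V_{s-1}c_{s-1}/q_s.$$
We have $\|\Delta_s\|\le R(X)$. We also have $\lambda\|c_s\|\le R(X)+\lambda$, including for $s=0$. By (5),
$$\|\Delta_s^\circ\|\le\|\Delta_s\|+\tfrac\lambda3\big(\|c_s\|+\|c_{s-1}\|\big)\le2(R(X)+\lambda).$$

The sequence $\tilde a(x_{\le s})$ obeys the same recursion with zero residuals, and it starts at $a(\emptyset)=V_0c_0$. Hence
$$V_tc_t-\tilde a(x)=\sum_{s=1}^t\frac{A_{s:t}(x)\,\Delta_s^\circ}{q_{s+1}\cdots q_t}.$$
This proves the first claim.

In the expectation under $Q$, the denominators in $\Lambda$ cancel. So (H2) gives $\mathbb E_Q\Lambda\le m^2K$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma 16.** *If $\bar R+\lambda\le2\beta$, then both properties of Theorem 9 hold.*

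*Proof.* By Lemma 15 and the choice of $\beta$,
$$\mathbb E_Q\sqrt\Xi\le\frac{\varepsilon^{3/2}}{4m\sqrt K}. \tag{6}$$
Markov's inequality gives $Q[\Xi>\varepsilon]\le\varepsilon$, which proves property 2.

For property 1, fix a prefix $x=X_{\le t}$ with $t<m$. Put $\rho_t=P(x)/Q(x)$ and $b_y=P(xy)/Q(x)$, so that $\sum_yb_y=\rho_t$. By Lemma 7,
$$b_y=\langle u_{t+1},A_{t+1,y}\,\tilde a(x)\rangle.$$
Let $p_y^\circ=\langle u_{t+1},A_{t+1,y}V_tc(x)\rangle$. Lemma 15 and (H2) give $\|b-p^\circ\|_1\le K\,\Xi(X)$.

The columns of $B_{t+1,y}$ have norm at most $1$, so $\|B_{t+1,y}\|\le\sqrt r$. Together with (5), this gives
$$\|p(x)-p^\circ\|_1\le3d\sqrt r\,\eta\,\|c(x)\|\le\lambda\|c(x)\|\le\Xi(X).$$
Thus $\|b-p(x)\|_1\le2K\,\Xi(X)$.

Since $b\ge0$, taking the positive part of $p(x)$ does not increase this distance. Rescaling to total mass $\rho_t$ at most doubles it. By (3),
$$\mathbb E_Q\big[\,|\rho_{t+1}-\rho_t|\ \big|\ x\,\big]=\sum_y|b_y-\rho_tQ(y\mid x)|\le4K\,\Xi(X)+2\nu\rho_t.$$
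This holds for every extension $X$ of $x$.

The function $f(\rho)=\min(\rho,1)$ is 1-Lipschitz and takes values in $[0,1]$. Also $f(\rho_0)=1$ and $\mathbb E_Q\rho_t=1$. Therefore
$$
\begin{aligned}
d_{\mathrm{TV}}(P,Q)&=1-\mathbb E_Qf(\rho_m)=\sum_{t=0}^{m-1}\mathbb E_Q\big[f(\rho_t)-f(\rho_{t+1})\big]\\
&\le m\big(\mathbb E_Q\min(1,4K\Xi)+2\nu\big)\le m\big(2\sqrt K\,\mathbb E_Q\sqrt\Xi+2\nu\big).
\end{aligned}
$$
By (6) and the choice of $\nu$, this is at most $\varepsilon$. ∎

### 7.2 A large residual yields a new test

Let $\bar\psi_s(x)=\mathbb E[\psi_s(x)]$, so that $\|\bar\psi_s(x)\|\le1$. For $s\in[m]$ and $x\in[d]^s$, define
$$\theta_s(x)=\bar\psi_s(x)-\sum_{y\in[d]}A_{s+1,y}^{\mathsf T}\,\bar\psi_{s+1}(xy).$$
Here and below, terms with index $m+1$ are zero. The algorithm does not know $\theta_s$. The next lemma says that its values are nearly orthogonal to the vectors of the current tests, although they correlate with the source.

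**Lemma 17.** *For all $s$ and $x$, we have $\|\theta_s(x)\|\le2K$ and $\|V_s^{\mathsf T}\theta_s(x)\|\le2\lambda$. Moreover,*
$$\Big|\sum_{s=1}^m\ \sum_{x\in[d]^s}\langle\theta_s(x),a(x)\rangle\Big|\ \ge\ \bar R-\lambda. \tag{7}$$

*Proof.* By (H2), $\|\theta_s(x)\|\le1+K\le2K$.

For a full string $X$, the first-order conditions of (2) are
$$\hat V_s^{\mathsf T}\Delta_s-\frac{\hat B_{s+1,X_{s+1}}^{\mathsf T}\Delta_{s+1}}{q_{s+1}}=-\lambda^2c_s,\qquad s\in[m]. \tag{8}$$
Divide by $R(X)$. The right side then has norm at most $\lambda$. Now take the expectation under $Q$ given $X_{\le s}=x$. The factor $1/q_{s+1}$ cancels the probability of the next symbol, and we obtain
$$\Big\|\hat V_s^{\mathsf T}\bar\psi_s(x)-\sum_y\hat B_{s+1,y}^{\mathsf T}\bar\psi_{s+1}(xy)\Big\|\le\lambda.$$
Since $B_{s+1,y}^{\mathsf T}=V_s^{\mathsf T}A_{s+1,y}^{\mathsf T}$, the bounds (5) give
$$\|V_s^{\mathsf T}\theta_s(x)\|\le\lambda+(d+1)\eta\le2\lambda.$$

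Next, take the inner product of (8) with $c_s$ and sum over $s$. The result is
$$\sum_s\|\Delta_s\|^2+\frac{\langle\Delta_1,\hat B_{1,X_1}\rangle}{q_1}=-\lambda^2\sum_s\|c_s\|^2,$$
where $\hat B_{1,y}$ is a single column. In other words, $\langle\Delta_1,\hat B_{1,X_1}\rangle/q_1=-R(X)^2$. Dividing by $R(X)$ and averaging over $Q$ gives
$$\sum_y\langle\bar\psi_1(y),\hat B_{1,y}\rangle=-\bar R.$$

Because $a(xy)=A_{s+1,y}a(x)$, the double sum in (7) telescopes to $\sum_y\langle\bar\psi_1(y),a(y)\rangle$. Since $a(y)=B_{1,y}$, this differs from $-\bar R$ by at most $d\eta\le\lambda$. ∎

**Lemma 18.** *If the round is not productive, then $\bar R+\lambda\le\beta$.*

*Proof.* Fix $s$. Let $z$ be a unit eigenvector of $\Sigma_s$ with eigenvalue $\tau^2$, where $\tau>0$. Put
$$I_s(z)=\sum_{x\in[d]^s}\langle z,\theta_s(x)\rangle\,\langle z,a(x)\rangle.$$
This is the inner product of $z$ with the vector of the function $x\mapsto\langle z,\theta_s(x)\rangle$. We bound it in two ways.

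First, by Lemma 17,
$$\tau^2\langle z,\theta_s(x)\rangle^2\le\theta_s(x)^{\mathsf T}\Sigma_s\theta_s(x)\le4\lambda^2+4K^2\lambda^2\le(3K\lambda)^2.$$
So the function is bounded by $3K\lambda/\tau$. By Lemma 7,
$$|I_s(z)|\le3K\lambda/\tau. \tag{9}$$

Second, write
$$\langle z,\theta_s(x)\rangle=\langle z,\bar\psi_s(x)\rangle-\sum_y\langle A_{s+1,y}z,\ \bar\psi_{s+1}(xy)\rangle.$$
This is a linear combination of the means of the new tests of level $s$. Its coefficients do not depend on $x$, and their absolute values sum to at most $\sqrt k(1+K)$. The round is not productive, so the vector $v$ of each new test satisfies $\langle z,v\rangle^2/\tau^2\le v^{\mathsf T}\Sigma_s^{-1}v\le1$. Hence
$$|I_s(z)|\le2K\sqrt k\,\tau. \tag{10}$$

The geometric mean of (9) and (10) gives $|I_s(z)|\le\sqrt6\,Kk^{1/4}\sqrt\lambda$. Summing $I_s(z)$ over an orthonormal eigenbasis of $\Sigma_s$, and then over $s$, gives the double sum in (7). Therefore
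$$\bar R+\lambda\le2\lambda+\sqrt6\,mk^{5/4}K\sqrt\lambda\le5mk^2K\sqrt\lambda=\beta.\qquad∎$$

### 7.3 The number of rounds

**Lemma 19.** *Algorithm 1 cannot complete $N$ productive rounds.*

*Proof.* After $N$ rounds, each list has at most $1+Nk(d+1)\le r$ tests. Their vectors have norm at most $1$. So at all times
$$\lambda^{2mk}\le\prod_{s=1}^m\det\Sigma_s\le(r+1)^{mk}.$$
Appending a test with vector $v$ multiplies $\det\Sigma_s$ by $1+v^{\mathsf T}\Sigma_s^{-1}v\ge1$. The final determinant does not depend on the order of appending, so we may append the productive test first. A productive round therefore at least doubles the product. This cannot happen $N$ times, because $2^N>((r+1)/\lambda^2)^{mk}$. ∎

## Appendix A: Deferred Proofs

*Proof of Lemma 8.* Let $G=Z^{\mathsf T}Z$ and $\xi=\eta^2/(2\sqrt{2k})$. By Lemma 7 and Hoeffding's inequality, the stated sample gives a symmetric $\tilde G$ with $\|\tilde G-G\|_F\le\xi$.

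Keep the $k$ largest eigenvalues of $\tilde G$, and replace any negative ones by zero. The result $\hat G$ is a nearest positive semidefinite matrix of rank at most $k$ in Frobenius norm. Factor it as $\hat G=\hat Z^{\mathsf T}\hat Z$ with $\hat Z\in\mathbb R^{k\times L}$.

The matrix $\hat G-G$ has Frobenius norm at most $2\xi$ and rank at most $2k$. Its trace norm is therefore $\|\hat G-G\|_*\le\eta^2$. By the polar decomposition,
$$\|Z\hat Z^{\mathsf T}\|_*=\|G^{1/2}\hat G^{1/2}\|_*\ge\operatorname{tr}(G^{1/2}\hat G^{1/2}).$$
Hence
$$\min_U\|U\hat Z-Z\|_F^2=\operatorname{tr}G+\operatorname{tr}\hat G-2\|Z\hat Z^{\mathsf T}\|_*\le\|G^{1/2}-\hat G^{1/2}\|_F^2.$$
By Theorem 20, this is at most $\eta^2$. ∎

*Proof of Proposition 14.* Let $T$ be the transition matrix of the given HMM, and let $\pi_t$ be the law of its state at time $t$. We use the states $(t,i)$ with $t\in[n]$ and $\pi_t(i)>0$.

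For part 1, join $(t,i)$ to $(t+1,j)$ by an undirected edge of weight $\gamma^{-t}\pi_t(i)T_{ij}$. The random walk on this graph is reversible. At $(t,i)$ with $t<n$, the forward edges have total weight $\gamma^{-t}\pi_t(i)$, and the backward edges have at most $\gamma$ times this weight. So the walk moves backward with probability at most $\gamma$, and otherwise follows $T$. Start it from $\pi_1$ in the first layer, and let $(t,i)$ emit as $i$ does.

For part 2, move from layer $t<n$ to layer $t+1$ according to $T$. From layer $n$, restart in the first layer with law $\pi_1$. Let each state also emit its layer number. The weights $\pi_t(i)/n$ are stationary, and the output is a concatenation of independent samples of $P$ with a uniformly random offset. The visible event is that the first layer number is $1$. ∎

## Appendix B: Useful Theorems

**Theorem 20** (Powers–Størmer [PS70]). *Positive semidefinite matrices $G,G'$ satisfy $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$.*

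**Theorem 21** (Weyl; Davis–Kahan, in the form of [YWS15]). *Let $E,\hat E$ be symmetric matrices with $\|E-\hat E\|\le\xi$. Their $j$th largest eigenvalues differ by at most $\xi$. If the $j$th eigenvalue of $E$ is at distance at least $\iota>0$ from all its other eigenvalues, then the corresponding unit eigenvectors satisfy $\min_\pm\|\hat z_j\pm z_j\|\le2^{3/2}\xi/\iota$.*
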